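\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newenvironment{proof}{\noindent{\em Proof:}}{\hfill $\Box$\\}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{{\mathbb E}\,}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\Tr}{\mathrm{tr}\,}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\rank}{\mathrm{rank}\,}
\newcommand{\err}{\mathrm{err}}
\newcommand{\xb}{\mathbf x}
\newcommand{\yb}{\mathbf y}
\newcommand{\zb}{\mathbf z}
\newcommand{\gb}{\mathbf g}
\newcommand{\yt}{\tilde{\mathbf y}}

\title{Extracting a flock from independent snapshots:\\ sharp one-factor thresholds under\\ second order assumptions only}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Factor Analysis splits the output of $N$ agents into a flocking component and an uncorrelated noise, of which only a bound on the norm of the covariance is required. We study what $T$ independent snapshots reveal when nothing else is assumed about the noise. Let the bound be known and equal to one, let the law of the factors be fixed, and let $T$ and $N/T$ tend to infinity. A flock $f\xb$ with one symmetric factor can then be detected in every such noise if $\|f\|^2(\E|\xb|^{4/3})^{3/2}\sqrt{T/N}$ has a limit above one, and cannot if the limit is below one. For a Gaussian factor and noise independent of it, the threshold and the minimax error of linear extraction are exactly those of white Gaussian noise. Both thresholds are reached by solving a bounded number of semidefinite programs, whereas principal components can fail far above them. For several factors and any ratio $N/T$, the factors are counted and extracted once the weakest has strength above a constant times $1+\sqrt{N/T}$.
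\end{abstract}

\section{Introduction}\label{Sec:Intro}
Bottegal and Picci \cite{BP} proposed to describe a large ensemble of random agents by {\em Generalized Factor Analysis} (GFA), a class of models originating in \cite{CR,FL}. The motion is the sum of a low dimensional {\em flocking} component and an {\em idiosyncratic} component, which disappears under averaging. They showed that a sequence is idiosyncratic exactly when its covariance is a bounded operator on $\ell^2$, and they constructed averages which recover the factors from a known covariance. Their motivating question was statistical: to decide from observations whether a flock is present, and to estimate it. That step was left open.

The definition of idiosyncratic noise involves second moments only. It allows heavy tails, any nonlinear dependence among the agents, and any nonlinear dependence on the factors. The estimation theory of factor models uses considerably more. It is therefore natural to ask whether the definition itself is enough for inference, and how many additional observations its generality costs.

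We show that, for independent snapshots, it is enough. For one Gaussian factor and many more agents than snapshots, the cost can be computed exactly. Heavy tails and dependence among the agents cost nothing. Dependence between the noise and the factor raises the number of snapshots needed for detection by about $74\%$.

\subsection{Problem statement and main results}\label{Sec:Problem}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\leq$ for the order of symmetric matrices. We observe
\begin{equation}\label{Model}
\yb(t)=F\xb(t)+\yt(t)\in\Rbb^N,\qquad t=1,\ldots,T,
\end{equation}
where $F\in\Rbb^{N\times q}$ is unknown, all variables have zero mean, and
\begin{equation}\label{Axioms}
\E\xb(t)\xb(t)^\top=I_q,\qquad \tilde\Sigma:=\E\yt(t)\yt(t)^\top\leq I .
\end{equation}
Thus a bound on $\|\tilde\Sigma\|$ is known and has been scaled to one. We assume one of the following.
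\begin{itemize}
\item[(U)] The pairs $(\xb(t),\yt(t))$ are i.i.d.\ and $\E\xb(t)\yt(t)^\top=0$.
\item[(I)] The factor process is stationary and ergodic. The vectors $\yt(t)$ are i.i.d.\ and independent of it.
\end{itemize}
Case (U) is independent sampling from an arbitrary GFA model. In both cases $\yb(t)$ has covariance $\Sigma=FF^\top+\tilde\Sigma$. The eigenvalues of $F^\top F$ are $\lambda_1\geq\ldots\geq\lambda_q$, and absence of flocking means $F=0$.

All limits are taken as $T\to\infty$. The law of the factor process is fixed, while $N$, $F$ and the law of the noise may vary arbitrarily with $T$. Our bounds are therefore uniform in the loadings and in the noise. The procedures use only a bound $\bar q\geq q$ and a function $\chi(L)\to0$ such that
\begin{equation}\label{Tail}
\E\big[\|\xb(t)\|^2\,1\{\|\xb(t)\|>L\}\big]\leq\chi(L).
\end{equation}
Such a function exists for every law of finite variance.

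As in \cite{BP}, factors are extracted by averaging over the agents. The quality of a vector of weights $a\in\Rbb^N$ is measured by
$$
\err(a):=\frac{a^\top\tilde\Sigma a}{a^\top\Sigma a}\qquad(0/0:=1),
$$
the idiosyncratic share of the variance of $a^\top\yb$ on a new snapshot. The {\em strength} of the flock is
\begin{equation}\label{Theta}
\theta_p:=\sqrt{\frac TN}\,\max_{\|a\|=1}\big(\E|a^\top F\xb(t)|^p\big)^{2/p},
\end{equation}
and we put $\theta:=\theta_{4/3}$ in case (U) and $\theta:=\theta_2=\lambda_1\sqrt{T/N}$ in case (I). The results are as follows.
\begin{enumerate}
\item If $N/T\to\infty$ and $\theta$ stays above a constant larger than one, the flock can be detected. If $\theta$ is also bounded, one can learn $a$ with $\err(a)$ at most $\theta^{-2}$, up to any tolerance (Theorem \ref{Thm:Main} and Corollary \ref{Cor:Sharp}).
\item For $q=1$ the threshold is exact, in case (U) for every symmetric factor and in case (I) for a white Gaussian factor. In the latter case the error is exact too (Section \ref{Sec:Opt}).
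\item For any $N$, if $\lambda_q\geq C(1+\sqrt{N/T})$, one can find $q$ and extract all the factors with mean square error of order $1/\lambda_q+N/(T\lambda_q^2)$ (Theorem \ref{Thm:All}).
\end{enumerate}
In an infinite GFA model $\lambda_q\to\infty$ with $N$ \cite{BP}. By the third result, a threshold can therefore arise only when $N/T$ is unbounded.

\subsection{Examples}
\subsubsection{Impulsive interference}
Suppose that at each time one antenna of a large array is hit by a pulse, so that $\yt(t)=\sqrt N\,\epsilon_t\,e_{J_t}$, with $\epsilon_t$ a random sign and $J_t$ uniform on $\{1,\ldots,N\}$. Then $\tilde\Sigma=I$. Let the $\xb(t)$ be further independent signs and let $F=f$ have all entries equal to $\sqrt{\lambda/N}$. Assume $T\ll N\ll T^2$ and $1\leq\lambda\ll N/T$.

The Gram matrix of the data has entries $N\epsilon_s\epsilon_t1\{J_s=J_t\}$ up to an error $3\lambda$. The number $m$ of snapshots sharing their antenna with another one is $O_P(T^2/N)$, and is positive with probability tending to one. The top eigenvalue $\mu$ is then at least $2N-3\lambda T$. At all the other snapshots its unit eigenvector $v$ satisfies $(\mu-N)|v_t|\leq3\lambda\|v\|_1$, so $\|v\|_1\leq(1+o(1))\sqrt m$. The first principal direction $a=\sum_tv_t\yb(t)/\sqrt\mu$ thus has
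$$
|f^\top a|\leq2\lambda\|v\|_1/\sqrt\mu=O_P(\lambda T/N),
$$
and $\err(a)\to1$. Principal components need $\lambda$ of order $N/T$ here, the square of the threshold.

\subsubsection{Noise modulated by the flock}
In a network of energy consumers the individual fluctuations may grow with the common load. A simple model is $\yt(t)=\rho(\xb(t))\,\gb(t)$, with $\gb(t)$ standard Gaussian and $\E\rho^2=1$. It satisfies (U) but not (I). We shall see that $\rho(x)$ proportional to $|x|^{2/3}$ hides a symmetric factor as well as any idiosyncratic noise can.

\subsubsection{A separable field}
Some assumption along the time axis is unavoidable. Consider the separable field $\yb(k,t)=\mathbf v(k)\mathbf u(t)$ of \cite{BP}, with independent random signs $\mathbf v(k)$ which are independent of $\mathbf u$. It is idiosyncratic. Given $\mathbf v$, however, it is a noiseless flock with $\lambda_1=N$. No test based on one trajectory can separate these two descriptions.

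\subsection{Structure of the paper}
Section \ref{Sec:Review} reviews earlier work. Section \ref{Sec:Riccati} gives the inequality which takes the place of random matrix theory in our upper bounds. Section \ref{Sec:All} uses it to count and extract the factors. Section \ref{Sec:Main} contains the main theorem and Section \ref{Sec:Opt} the matching lower bounds. The longer proofs are in the appendix.

\section{A short review of the estimation of weak factors}\label{Sec:Review}
Principal components are consistent in approximate factor models under conditions on higher moments and on the cross-sectional dependence of the noise \cite{BaiNg02,BaiNg23}. For white Gaussian noise they undergo a phase transition at $\lambda_1=\sqrt{N/T}$ \cite{BBP,Paul}, below which no test is consistent \cite{OMH,PWBM}. Noise obtained by linear filtering of independent variables is treated in \cite{Onatski}, and the regime $N/T\to\infty$ in \cite{Feldman,MW}. The Gaussian threshold and the Gaussian error appearing below are known from these works. With sub-Gaussian or similar tail conditions, the order $\sqrt{N/T}$ is attained for an unknown noise covariance by deleting the diagonal of the Gram matrix \cite{CLCPC,AFW}. Heavy tails have been treated in models specified through a scatter matrix, see \cite{FLW} and the recent paper \cite{CYC}.

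The closest result is due to Ding, Hopkins and Steurer \cite{DHS}. They reach the Gaussian threshold for a rank one matrix in heavy-tailed noise with {\em independent entries} of bounded variance, using self-avoiding walks and color coding \cite{AYZ}. Our recursion \eqref{Rec} is a weighted sum over walks of this kind. Their analysis relies on the independence of the entries, which an idiosyncratic vector need not have in any basis. We control the walks one step at a time instead, by a matrix inequality.

That inequality is a form of the barrier argument of Batson, Spielman and Srivastava \cite{BSS}, which was applied to random samples in \cite{SV} and to the selection of well behaved subsamples in \cite{CSV}. The reweighting step in Section \ref{Sec:All} follows the filters of robust statistics \cite{DKK}. To our knowledge, no sharp threshold was known under \eqref{Axioms} alone, and the role of the exponent $4/3$ had not been noticed.

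\section{Samples of idiosyncratic sequences}\label{Sec:Riccati}
The sample covariance of an idiosyncratic vector can be much larger than that of Gaussian noise. The excess disappears after reweighting.

\begin{lemma}\label{Lem:Riccati}
Let $\zb_1,\ldots,\zb_n\in\Rbb^N$ be independent, with $\E\zb_t\zb_t^\top=\Gamma\leq I$, and let $u>0$. There are functions $\alpha_t\geq0$ of the sample such that
\begin{equation}\label{Barrier}
\sum_{t=1}^n\frac{\zb_t\zb_t^\top}{1+\alpha_t}\leq(u+n)I,\qquad\E\alpha_t\leq\frac{\Tr\Gamma}{u}.
\end{equation}
\end{lemma}
\begin{proof}
Starting from $Q_0=u^{-1}I$, run the Riccati type recursion
$$
\bar Q_t=(Q_{t-1}^{-1}+\Gamma)^{-1},\qquad Q_t=\bar Q_t+\bar Q_t\zb_t\zb_t^\top\bar Q_t,
$$
and put $\alpha_t=\zb_t^\top\bar Q_t\zb_t$. All these matrices are positive definite. By the matrix inversion lemma,
$$
Q_t^{-1}=Q_{t-1}^{-1}+\Gamma-\zb_t\zb_t^\top/(1+\alpha_t),
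$$
so $Q_n^{-1}>0$ gives the first inequality. Moreover
$$
Q_{t-1}-\bar Q_t=\bar Q_t\Gamma\bar Q_t+\bar Q_t\Gamma Q_{t-1}\Gamma\bar Q_t\geq\bar Q_t\Gamma\bar Q_t .
$$
Hence the conditional mean of $Q_t$ given $\zb_1,\ldots,\zb_{t-1}$ is at most $Q_{t-1}$. It follows that $\E\bar Q_t\leq Q_0$ and $\E\alpha_t\leq\Tr(\Gamma Q_0)$.
\end{proof}

Given vectors $z_t$, call positive numbers $D_t$ a {\em majorant} if $\diag\{D_t\}$ dominates their Gram matrix. This is equivalent to $\sum_tz_tz_t^\top/D_t\leq I$, and also to the Bessel inequality
\begin{equation}\label{Bessel}
\Big\|\sum_tc_t\,\frac{z_t}{\sqrt{D_t}}\Big\|^2\leq\sum_tc_t^2\qquad\text{for all real }c_t .
\end{equation}
A majorant with least sum is found by semidefinite programming. Taking $u=\sqrt{nN}$ and $D_t=(u+n)(1+\alpha_t)$ gives the following.

\begin{corollary}\label{Cor:Major}
The sample in Lemma \ref{Lem:Riccati} has a majorant with $\E D_t\leq\Tr\Gamma+2\sqrt{nN}+n$.
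\end{corollary}

Every majorant satisfies $D_t\geq\|\zb_t\|^2$. Thus, when $n\ll N$, the snapshots obey \eqref{Bessel} almost as if they were orthogonal. The coefficients $c_t$ may depend on the data in any way.

\section{Counting and extracting the factors}\label{Sec:All}
Fix $\eta\in(0,1)$ and $L\geq1$ with $\chi(L)\leq1/4$, and set
$$
K_1^2=2+64L^2/\eta,\qquad K_2=132L^2K_1^2 .
$$
Let $P$ be the orthogonal projector onto the span of the first $n=\lfloor T/2\rfloor$ snapshots. For the next $n$ snapshots and weights $w_t\in[0,1]$ define
\begin{equation}\label{Cw}
\zb_t=P\yb(t),\qquad C_w=\frac1n\sum_tw_t\zb_t\zb_t^\top .
\end{equation}
Start from $w_t=1$ and repeat two steps.
\begin{enumerate}
\item Let $V$ be spanned by the eigenvectors of $C_w$ with eigenvalue above $K_2$, keeping at most the first $\bar q+1$.
\item Look for a unit vector $a\in V$ with $\frac1n\sum_t|a^\top\zb_t|\leq K_1$. If there is none, return $V$. Otherwise multiply each $w_t$ by $1-(a^\top\zb_t)^2/m$, where $m=\max\{(a^\top\zb_t)^2:w_t>0\}$.
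\end{enumerate}
Each update annihilates a weight, so there are at most $n$ of them. Step 2 amounts to inspecting the vertices of a polytope in $V$, which lie on at most $n^{\bar q}$ lines cut out by equations $a^\top\zb_t=0$.

\begin{theorem}\label{Thm:All}
Assume (U) or (I). There is a constant $C=C(\eta,\bar q,L)$ such that, for all large $T$ and every $N$, the following hold with probability at least $1-\eta$.
\begin{itemize}
\item[(a)] $\dim V\leq\rank F$, and $\dim V\geq r$ whenever $\lambda_r\geq C(1+\sqrt{N/T})$.
\item[(b)] If $\lambda_q\geq C(1+\sqrt{N/T})$, then $\dim V=q$. For every unit vector $h\in\Rbb^q$ there is $a\in V$ with $F^\top a=h$ and
\begin{equation}\label{Rate}
a^\top\tilde\Sigma a\leq\|a\|^2\leq C\Big(\frac1{\lambda_q}+\frac N{T\lambda_q^2}\Big).
\end{equation}
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{App:All}. No upper bound on $\lambda_1$ is needed. The left side of \eqref{Rate} is the mean square error of $a^\top\yb$ as an estimate of $h^\top\xb$. When the right side tends to zero, these vectors form averaging sequences in the sense of \cite{FL,BP}, now obtained from data.

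\section{Extraction down to the threshold}\label{Sec:Main}
Splitting the sample in two loses a constant factor. To reach the threshold we use almost every snapshot many times.

\subsection{The procedure}
The tuning constants are $s,\varepsilon,\eta\in(0,1)$, a penalty $R>0$, and positive integers $k,\ell$ and $B>k+\ell$.

{\em Dither.} Replace $\yb(t)$ by $\sqrt{1-s^2}\,\yb(t)+s\,\gb(t)$, where the $\gb(t)$ are independent standard Gaussian vectors.

{\em Blocks.} Take disjoint intervals of time: a seed block $I_0$ of length $d=\lfloor\varepsilon T\rfloor$, and blocks $I_1,\ldots,I_B$ of length $n=\lfloor(1-\varepsilon)T/B\rfloor$. A set $S\subset\{1,\ldots,B\}$ has {\em level} $j\in\{0,\ldots,k+\ell\}$ if $|S|=B-k-\ell+j$. Let $D^S$ be a majorant with least sum of the snapshots in the blocks of $S$.

{\em Recursion.} At level zero, $A^S$ is the $N\times d$ matrix $Y_0$ of the seed snapshots. At higher levels,
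\begin{equation}\label{Rec}
A^S=\frac1{\sqrt T}\sum_{b\in S}\sum_{t\in I_b}w_t^S\,\frac{\yb(t)\yb(t)^\top}{\sqrt{D_t^S}}\,A^{S\setminus b}.
\end{equation}

{\em Weights.} At levels $1,\ldots,k$ all the weights equal one. At the last $\ell$ levels they are chosen separately for each pair $(S,b)$. Let $P$ project onto the range of $A^{S\setminus b}$, and define $C_w$ by \eqref{Cw} with $t\in I_b$. The weights minimize over $[0,1]^n$ the convex function
\begin{equation}\label{Prog}
J(w)=\frac12\big\|(C_w-(1+\eta)I)_+\big\|_F^2+\frac Rn\sum_{t\in I_b}(1-w_t),
\end{equation}
where $(\cdot)_+$ is the positive part of a symmetric matrix.

{\em Output.} Let $\Lambda$ be the largest eigenvalue of any of the optimal matrices $C_w$. If $\Lambda\geq1+2\eta$, return a corresponding unit eigenvector $\hat a$. Otherwise return nothing.

Ties are resolved by a fixed measurable rule, so $A^S$ depends only on $I_0$ and on the blocks in $S$. The first term of \eqref{Prog} is the least value of $\frac12\|Z\|_F^2$ subject to $Z\geq C_w-(1+\eta)I$. Apart from linear algebra, the procedure thus consists of semidefinite programs, which we regard as solved exactly. Their number does not depend on $N$ or $T$.

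\begin{theorem}\label{Thm:Main}
Let $\eta\in(0,1)$ and $\bar\theta\geq2$. There are tuning constants, depending only on $\eta,\bar\theta,\bar q$ and $\chi$, with the following properties under (U) or (I) when $N/T\to\infty$.
\begin{itemize}
\item[(a)] If $F=0$, the procedure returns nothing with probability tending to one.
\item[(b)] If $\theta^2\geq1+4\eta$ and $\theta_2\leq\bar\theta$, then with probability at least $1-2\eta-o(1)$ it returns a unit vector with
$$
\hat a^\top\Sigma\hat a\geq\theta^2-3\eta,\quad\text{and hence}\quad\err(\hat a)\leq\frac1{\theta^2-3\eta}.
$$
\end{itemize}
\end{theorem}

The proof occupies Appendices \ref{App:Prelim}--\ref{App:Main}.

\subsection{Interpretation: the exponent $4/3$}
The following outline is informal. Take $q=1$ and a unit vector $a$, and imagine that $a$ is independent of the data. Leaving out one block at each step of \eqref{Rec} serves this purpose. One step produces
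$$
a'=\frac1{\sqrt T}\sum_t\frac{\yb(t)}{\sqrt{D_t}}\;\yb(t)^\top a .
$$
By \eqref{Bessel}, $\|a'\|^2$ is at most the sample variance of $a^\top\yb$. Put $\rho=\|\yt\|/\sqrt N$, so that $\E\rho^2\leq1$ and $D_t\approx N\rho_t^2$. The signal $f^\top a$ is multiplied by about $\|f\|^2\sqrt{T/N}\,\E[\xb^2/\rho]$. If $\rho$ is independent of $\xb$, this is at least $\theta_2$. In general, H\"older's inequality
\begin{equation}\label{Holder}
\E|\xb|^{4/3}\leq\big(\E[\xb^2/\rho]\big)^{2/3}\big(\E\rho^2\big)^{1/3}
\end{equation}
shows that it is at least $\theta_{4/3}$. The signal therefore outgrows the norm until an average of variance about $\theta^2$ is found.

A good starting vector exists in the span of the seeds, but we do not know which one it is. So the whole span is propagated. Its dimension is small compared with the length of a block, and this allows \eqref{Prog} to tell true variance from variance caused by a few exceptional snapshots.

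\section{Optimality}\label{Sec:Opt}
In this section $q=1$, $F=f$ and $\lambda=\|f\|^2$. The next proof uses the second moment method, as in \cite{PWBM}. The new point is the choice of noise in case (U), which gives equality in \eqref{Holder}.

\begin{theorem}\label{Thm:Lower}
Suppose that $\theta$ tends to a limit below one. Consider either case (U) with a symmetric factor and
$$
\yt(t)=\rho_t\gb(t),\qquad\rho_t=|\xb(t)|^{2/3}\big(\E|\xb|^{4/3}\big)^{-1/2},
$$
or case (I) with a white Gaussian factor and $\yt(t)=\gb(t)$. Here the $\gb(t)$ are i.i.d.\ standard Gaussian and independent of $\xb$. Let the entries of $f$ be $\pm\sqrt{\lambda/N}$, with independent random signs. Then no test of this model against the same noise with $f=0$ has both error probabilities tending to zero. Moreover $\err(a)\to1$ in probability for every unit vector $a$ computed from the data.
\end{theorem}
\begin{proof}
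Put $\rho_t=1$ in case (I). Let $\xi_t=\xb(t)/\rho_t$, and $\xi_t=0$ if $\rho_t=0$. Reveal to the observer all the $|\xb(t)|$ in case (U), and $\|\xi\|$ in case (I). These have the same law under both hypotheses. Given them, the data are a function of $f\xi^\top+G$, with $G$ a standard Gaussian matrix.

Let $(f',\xi')$ be a conditionally independent copy of $(f,\xi)$. The second moment of the likelihood ratio of $f\xi^\top+G$ with respect to $G$ is
\begin{equation}\label{Chi}
\E e^{(f^\top f')(\xi^\top\xi')}\leq\E e^{\lambda^2(\xi^\top\xi')^2/(2N)} .
\end{equation}
Conditionally, $\xi$ has independent symmetric signs in case (U) and is uniform on a sphere in case (I). Hence $\E e^{c\,\xi^\top\xi'}\leq e^{c^2v/2}$ for all $c$, with $v=\sum_t\xi_t^4$ and $v=\|\xi\|^4/T$ respectively. Averaging over a Gaussian $c$ of variance $\lambda^2/N$ bounds \eqref{Chi} by $(1-\lambda^2v/N)^{-1/2}$ when $\lambda^2v<N$.

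In case (U) we have $\E\xi_t^4=(\E|\xb|^{4/3})^3$. So in both cases $\lambda^2v/N=\theta^2+o_P(1)$. By the Cauchy--Schwarz inequality, the laws $P_1$ and $P_0$ of the data satisfy
\begin{equation}\label{Contig}
P_1(\mathcal A)\leq C\sqrt{P_0(\mathcal A)}+o(1)
\end{equation}
for all events $\mathcal A$. This proves the first claim.

Now add $\lfloor cT\rfloor$ snapshots, with $c>0$ so small that \eqref{Contig} still holds. Given $a$ and $f$, each new value $a^\top\yb(t)$ equals $(f^\top a)\xb(t)+\rho_t\,a^\top\gb(t)$. The pair $(\xb(t),\rho_t\,a^\top\gb(t))$ has a fixed law with identity covariance. The mean square of the new values is therefore $(1+(f^\top a)^2)(1+o_P(1))$. It tends to one under $P_0$, hence under $P_1$, and so $f^\top a\to0$. Since $\tilde\Sigma=I$, we get $\err(a)\to1$.
\end{proof}

The Gaussian benchmark for the error is essentially known \cite{Feldman,MW}. Appendix \ref{App:Gauss} derives it in the form we need.

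\begin{lemma}\label{Lem:Gauss}
Let the factor and the noise be independent, white and standard Gaussian. Let $f$ be uniform on the sphere of radius $\sqrt\lambda$, and let $N\geq6$. Every unit vector $a$ computed from the data satisfies $\E\err(a)\geq1/(1+m)$, where $m$ does not depend on $a$ and
$$
m\leq\min\{\lambda,\;T\lambda(\lambda+1)/(N-3)\}.
$$
If $N/T\to\infty$ and $\theta_2\to\theta_0<\infty$, then $m\to(\theta_0^2-1)_+$.
\end{lemma}

In particular the order of \eqref{Rate} cannot be improved. We can now collect the sharp statements. The {\em risk} of a test is its largest false alarm probability over all i.i.d.\ noises with $\tilde\Sigma\leq I$, plus its largest probability of missing a flock in a given class.

\begin{corollary}\label{Cor:Sharp}Let $N/T\to\infty$ and fix $\theta_0>0$.
\begin{itemize}
\item[(a)] If $\theta_0>1$, the least risk for the class $\theta\geq\theta_0$ tends to zero, in both cases (U) and (I). This part holds for every fixed $q$.
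\item[(b)] If $\theta_0<1$ and $q=1$, the least risk stays away from zero, in case (U) for every symmetric factor and in case (I) for a white Gaussian factor.
\item[(c)] In case (I), with one white Gaussian factor,
$$
\inf_a\,\sup\,\E\err(a)\longrightarrow\min\{1,\theta_0^{-2}\}.
$$
The infimum is over unit vectors computed from the data, possibly with randomization. The supremum is over all noises and all $f$ with $\theta_2=\theta_0$.
\end{itemize}
\end{corollary}
\begin{proof}
For (a), fix $\eta$ with $1+4\eta\leq\theta_0^2$. Take $C\geq1$ from Theorem \ref{Thm:All}, and $\bar\theta=2C$ in Theorem \ref{Thm:Main}. Declare a flock if $V\neq\{0\}$ or if a vector $\hat a$ is returned. The first theorem covers $\theta_2>\bar\theta$ and the second covers $\theta_2\leq\bar\theta$. The risk is at most $3\eta+o(1)$, and $\eta$ is arbitrarily small. Part (b) follows from Theorem \ref{Thm:Lower}. Part (c) follows from Theorem \ref{Thm:Main}, Lemma \ref{Lem:Gauss} and $\err\leq1$.
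\end{proof}

For a Gaussian factor $(\E|\xb|^{4/3})^3\approx0.574$. The critical number of snapshots is thus $N/\lambda^2$ when the noise is independent of the factor, and about $1.74\,N/\lambda^2$ when it is only uncorrelated. For a factor with values $\pm1$ it is $N/\lambda^2$ even in case (U).

\section{Conclusions}
With independent snapshots and a known bound on the noise covariance, the second order definition of a GFA model suffices to count and extract factors of strength above a constant times $1+\sqrt{N/T}$. For one symmetric factor and $N\gg T$, detection has an exact threshold, set by the $L^{4/3}$ norm of the factor.

Three limitations remain. For several factors, $\theta>1$ is proved sufficient for detection but not necessary, and the threshold for counting is found only up to a constant. Serially dependent noise is not covered. Finally, the number of programs in Section \ref{Sec:Main}, although independent of $N$ and $T$, is far too large for practical use.

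\appendix

\subsection{Proof of Theorem \ref{Thm:All}}\label{App:All}
Put $\phi_t=\xb(t)1\{\|\xb(t)\|\leq L\}$. By \eqref{Tail} and the ergodic theorem, with probability tending to one each half of the sample satisfies
\begin{equation}\label{Xgood}
\frac1n\sum\phi_t\phi_t^\top\geq\frac12I,\qquad\frac1n\sum\xb(t)\xb(t)^\top\leq2I .
\end{equation}

{\em First half.} Let $\Xi=\frac1n\sum\yt(t)\phi_t^\top$, and let $\Pi$ project onto the range of $F$. The summands of $\Xi$ are uncorrelated and their mean has norm at most one. Hence
$$
\E\|\Xi\|_F^2\leq q+L^2N/n,\qquad\E\|\Pi\Xi\|_F\leq L\sqrt q .
$$
The columns of
$$
F+\Delta:=\Big(\frac1n\sum\yb(t)\phi_t^\top\Big)\Big(\frac1n\sum\phi_t\phi_t^\top\Big)^{-1}
$$
lie in the range of $P$. By Markov's inequality, with probability at least $1-\eta/2-o(1)$ we have $\|\Delta\|^2\leq C_1(1+N/T)$ and $\|\Pi\Delta\|\leq C_1$, where $C_1=C_1(\eta,\bar q,L)$.

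Suppose $\lambda_r\geq4C_1^2$. Let $O$ contain the first $r$ eigenvectors of $F^\top F$ and put $F_r=FO$. Write
$$
(F+\Delta)O=F_r\Theta+\Delta',\qquad F_r^\top\Delta'=0 .
$$
Then $\|\Delta'\|\leq\|\Delta\|$ and $\|\Theta-I\|\leq C_1/\sqrt{\lambda_r}\leq1/2$. The matrix $W=(F_r+\Delta'\Theta^{-1})(F_r^\top F_r)^{-1}$ satisfies $PW=W$ and $W^\top F_r=I$. So the $r$-th singular value of $G:=PF$ obeys
\begin{equation}\label{SigmaG}
\sigma_r(G)^{-2}\leq\|W\|^2\leq\frac1{\lambda_r}+\frac{4C_1(1+N/T)}{\lambda_r^2}.
\end{equation}

{\em Second half.} Let $\xi_t=P\yt(t)$ and $\delta=1/(8L^2)$. Given $P$, apply Lemma \ref{Lem:Riccati} to the $\xi_t$ with $u=4n/(\eta\delta)$. Since $\rank P\leq n$, we have $\frac1n\sum\alpha_t\leq\delta$ with probability at least $1-\eta/4$. On this event the set $H=\{t:\alpha_t\leq1\}$ misses at most $\delta n$ indices. As $K_1^2=2(1+u/n)$, \eqref{Barrier} and the Cauchy--Schwarz inequality give, for all unit $a$,
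\begin{equation}\label{XiGood}
\frac1n\sum_{t\in H}(a^\top\xi_t)^2\leq K_1^2,\qquad\frac1n\sum_t|a^\top\xi_t|\leq K_1 .
\end{equation}

By \eqref{Xgood}, $\frac1n\sum|h^\top\xb(t)|\geq\|h\|/(2L)$ for all $h$. A vector $a$ found in step 2 therefore has $\|G^\top a\|\leq4LK_1$, and
$$
\frac1n\sum_{t\in H}(a^\top\zb_t)^2\leq4\|G^\top a\|^2+2K_1^2\leq\frac{K_2}2<\frac12a^\top C_wa .
$$
Each update thus removes less weight from $H$ than from its complement. Consequently $\sum_{t\in H}w_t\geq(1-2\delta)n$ at all times, and \eqref{Xgood} gives
\begin{equation}\label{Kept}
\frac1n\sum_{t\in H}w_t\xb(t)\xb(t)^\top\geq\Big(\frac12-2\delta L^2\Big)I=\frac14I .
\end{equation}

At termination no unit $a\in V$ has $G^\top a=0$, since by \eqref{XiGood} it would pass the test in step 2. So $\dim V\leq\rank F\leq\bar q$, and $V$ contains every eigenvector with eigenvalue above $K_2$. For a unit vector $a\perp V$, \eqref{XiGood} and \eqref{Kept} yield $\frac12\|G^\top a\|-K_1\leq\sqrt{K_2}$. If $P_V$ projects onto $V$, this says
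$$
\|G-P_VG\|\leq K_3:=2(K_1+\sqrt{K_2}).
$$

For $C$ large, $\lambda_r\geq C(1+\sqrt{N/T})$ and \eqref{SigmaG} imply $\sigma_r(G)\geq2K_3$. Then $\sigma_r(P_VG)\geq\sigma_r(G)/2>0$, which proves (a). If $r=q$, the map $a\mapsto G^\top a=F^\top a$ is a bijection from $V$ to $\Rbb^q$, and its inverse has norm at most $2/\sigma_q(G)$. Together with \eqref{SigmaG} this proves (b). \hfill$\Box$

\subsection{Preliminaries for Theorem \ref{Thm:Main}}\label{App:Prelim}
Take $s^2=\eta/(2\bar\theta^2)$. The dithered data again satisfy \eqref{Axioms} and (U) or (I), and $\theta^2$ decreases by at most $\eta$. Their covariance is $\Sigma'=(1-s^2)\Sigma+s^2I$. For a unit vector with $a^\top\Sigma'a\geq1$ we have $a^\top\Sigma a\geq a^\top\Sigma'a$.

{\em From now on all symbols refer to the dithered data}, and $\theta_2\leq\bar\theta$. It suffices to prove two statements.
\begin{itemize}
\item[(A)] With probability tending to one, $\Lambda\geq1+2\eta$ implies $\hat a^\top\Sigma\hat a\geq\Lambda-\eta$.
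\item[(B)] If $\theta^2\geq1+3\eta$, then $\Lambda\geq\theta^2-\eta$ with probability at least $1-2\eta-o(1)$.
\end{itemize}
Indeed, (A) gives part (a) because $\Sigma\leq I$ when $F=0$, and (A) and (B) together give part (b).

The tuning constants stay fixed as $T\to\infty$. Hence $o_P(1)$ estimates hold simultaneously for all pairs $(S,b)$. Let $\mathcal F_b$ be generated by the pairs $(\xb(t),\yt(t))$ with $t\notin I_b$ and, in case (I), by the whole factor process as well. Given $\mathcal F_b$, the snapshots in $I_b$ are independent and their noises keep their original law. The matrix $A^{S\setminus b}$ is $\mathcal F_b$-measurable.

Write $Y=FX+\tilde Y$ for the $N\times T$ data matrix, $\mathcal Y$ for its range and $P_{\mathcal Y}$ for the projector onto $\mathcal Y$. Set
$$
\zeta=\sqrt{T/N},\qquad\rho_0=s/2,\qquad K=2\bar\theta/\rho_0 .
$$
Note that $\zeta\lambda_1\leq\bar\theta$ and $\zeta\sqrt{\lambda_1}\to0$. Define $\rho_t=\max\{\rho_0,\|\yt(t)\|/\sqrt N\}$ for $t\geq1$, and
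$$
\Omega=\E\frac{\xb(t)\xb(t)^\top}{\rho_t},\quad\mu=\E\frac{\yt(t)\xb(t)^\top}{\rho_t},\quad M=\zeta F^\top F\,\Omega .
$$
Both $\|\Omega\|$ and $\|\mu\|$ are at most $1/\rho_0$.

\begin{lemma}\label{Lem:Prelim}
\begin{itemize}
\item[(a)] With probability tending to one, $Y^\top Y\geq\rho_0^2NI$ and $\|P_{\mathcal Y}F\|\leq K$. Also $\|P_{\mathcal Y}\mu\|=o_P(1)$.
\item[(b)] Let $D$ be a majorant with least sum for a fixed union of blocks. Over these blocks, $\frac1T\sum_t|D_t/N-\rho_t^2|=o_P(1)$.
\item[(c)] The eigenvalues of $M$ are real, and the largest one satisfies $\vartheta\geq\theta-o(1)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Project $Y$ onto a subspace of dimension $N-T$ orthogonal to the undithered data. The result is $s$ times a standard Gaussian $(N-T)\times T$ matrix, whose least singular value is $(1+o_P(1))\sqrt N$ \cite{DS}. This proves the first claim. On that event
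$$
\|P_{\mathcal Y}v\|\leq\|Y^\top v\|/(\rho_0\sqrt N)\qquad\text{for all }v .
$$
Now $Y^\top F=X^\top F^\top F+\tilde Y^\top F$, where $\|X\|=(1+o_P(1))\sqrt T$ and $\E\|\tilde Y^\top F\|_F^2\leq qT\lambda_1=o(N)$. Hence $\|P_{\mathcal Y}F\|\leq\bar\theta/\rho_0+o_P(1)$. Finally $\E\|Y^\top\mu\|_F^2\leq qT(\lambda_1+1)/\rho_0^2=o(N)$.

(b) We have
$$
Y^\top Y\leq(1+\zeta^{1/2})\tilde Y^\top\tilde Y+(1+\zeta^{-1/2})\lambda_1\|X\|^2I
$$
and $\E\lambda_1\|X\|^2\leq q\bar\theta\zeta N$. Apply Corollary \ref{Cor:Major} to the noise. It follows that the average of the $\E D_t$ is at most $\Tr\tilde\Sigma+o(N)\leq\E\|\yb(t)\|^2+o(N)$. Since $D_t\geq\|\yb(t)\|^2$, the average of $|D_t-\|\yb(t)\|^2|$ is $o_P(N)$. Because $\E\|F\xb(t)\|^2=o(N)$, we may replace $\yb(t)$ by $\yt(t)$ here. By (a), all the $D_t$ are at least $\rho_0^2N$ with probability tending to one. Replacing $\|\yt(t)\|^2$ by $N\rho_t^2$ can then only reduce the differences.

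(c) The nonzero eigenvalues of $M$ are those of $\zeta F\Omega F^\top$, so
$$
\vartheta=\zeta\max_{\|a\|=1}\E\big[(a^\top F\xb(t))^2/\rho_t\big].
$$
Owing to the dither, $\|\yt(t)\|\geq\rho_0\sqrt N$ with probability tending to one. Thus $\E\rho_t^2\leq1+o(1)$. In case (U) apply \eqref{Holder} to $a^\top F\xb(t)$. In case (I) use independence and $\E\rho_t^{-1}\geq(\E\rho_t^2)^{-1/2}$.
\end{proof}

The next lemma describes the effect of one block on the signal.

\begin{lemma}\label{Lem:Step}
Let $b\in S$, let $a\in\mathcal Y$ be an $\mathcal F_b$-measurable unit vector, and let $w_t\in[0,1]$ depend on the data in any way. Put $v_t=\yb(t)^\top a$ and, with all sums over $I_b$,
$$
\omega^2=\frac1n\sum(1-w_t)\|\xb(t)\|^2,\qquad Z^2=\frac1n\sum(\yt(t)^\top a)^2 .
$$
Then $\E Z^2\leq1$ and
\begin{multline}\label{Step}
\Big\|\frac{\sqrt T}n\sum w_tv_t\frac{F^\top\yb(t)}{\sqrt{D_t^S}}-MF^\top a\Big\|\\
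\leq K\omega(2K+Z)+o_P(1).
\end{multline}
\end{lemma}
\begin{proof}
The bound on $\E Z^2$ follows by conditioning on $\mathcal F_b$. Put $r_t=(D_t^S/N)^{1/2}$. With probability tending to one, $r_t\geq\rho_0$ and $(\frac1n\sum v_t^2)^{1/2}\leq2K+Z$. The first term in \eqref{Step} is
$$
\frac\zeta n\sum\frac{w_tv_t}{r_t}\big(F^\top F\xb(t)+F^\top\yt(t)\big).
$$
We make three changes and estimate each by the Cauchy--Schwarz inequality. Dropping $F^\top\yt(t)$ costs $O_P(\zeta\sqrt{\lambda_1})=o_P(1)$. Replacing $w_t$ by one then costs at most $K\omega(2K+Z)$. Replacing $r_t$ by $\rho_t$ costs $O_P(1)$ times the square root of
$$
\frac1n\sum\|\xb(t)\|^2(r_t^{-1}-\rho_t^{-1})^2 .
$$
The factors $(r_t^{-1}-\rho_t^{-1})^2$ are bounded both by $\rho_0^{-2}$ and by $\rho_0^{-4}|r_t^2-\rho_t^2|$. So this quantity is $o_P(1)$, by Lemma \ref{Lem:Prelim}(b) and \eqref{Tail}.

What remains is $\zeta F^\top F$ times
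$$
\Big(\frac1n\sum\frac{\xb(t)\xb(t)^\top}{\rho_t}\Big)F^\top a+\frac1n\sum\frac{\xb(t)\,\yt(t)^\top a}{\rho_t}.
$$
The two averages equal $\Omega+o_P(1)$ and $\mu^\top a+o_P(1)$. To see this, omit the terms with $\|\xb(t)\|>L$. This changes the averages in $L^1$ by at most $\chi(L)/\rho_0$ and $\sqrt{\chi(L)}/\rho_0$. The truncated averages have conditional variance $O(1/n)$ given $\mathcal F_b$. The conditional means of the original averages are $\Omega$ and $\mu^\top a$, exactly in case (U) and up to $o_P(1)$ in case (I), by the ergodic theorem. Finally $\mu^\top a=o_P(1)$ by Lemma \ref{Lem:Prelim}(a).
\end{proof}

\subsection{Properties of the convex program}\label{App:Prog}
Put $\kappa=\varepsilon B/(1-\varepsilon)$, the limit of $d/n$.

\begin{lemma}\label{Lem:Prog}
Let $w$ minimize \eqref{Prog} for a pair $(S,b)$. Then
\begin{equation}\label{Discard}
\frac1n\sum_{t\in I_b}(1-w_t)\leq\frac{16qK^4}{\eta^2R}+\frac{6\kappa}\eta+o_P(1).
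\end{equation}
Every unit eigenvector $a$ of $C_w$ with eigenvalue at least $1+2\eta$ satisfies
\begin{equation}\label{Certify}
a^\top C_wa\leq a^\top\Sigma a+4\sqrt{R\kappa/\eta}+o_P(1).
\end{equation}
\end{lemma}
\begin{proof}
We condition on $\mathcal F_b$. The projector $P$ is then fixed and has rank at most $d$. By Lemma \ref{Lem:Prelim} we may assume that $G=PF$ has norm at most $K$. The matrix $\hat\Sigma_x=\frac1n\sum\xb(t)\xb(t)^\top$ tends to $I_q$ in probability. We use the Efron--Stein inequality \cite{BLM} in this form: a function of $n$ independent variables which changes by at most $c/n$ when one variable changes has variance at most $c^2/n$.

Apply Lemma \ref{Lem:Riccati} to the vectors $P\yt(t)$ with $u=\eta n/3$, and let $w^0_t=1/(1+\alpha_t)$. Then
$$
C_{w^0}\leq(1+\eta/3)^2I+(1+3/\eta)\,G\hat\Sigma_xG^\top
$$
and $\E(1-w_t^0)\leq3d/(\eta n)$. The first term of \eqref{Prog} is monotone in $C_w$, and $(1+\eta/3)^2\leq1+\eta$. By Markov's inequality, with conditional probability at least $1/2-o_P(1)$,
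$$
\min J\leq J(w^0)\leq16qK^4/\eta^2+6Rd/(\eta n).
$$
Changing one snapshot changes $\min J$ by at most $R/n$, since its weight can be set to zero. So $\min J$ has conditional variance at most $R^2/n$. The bound on $\min J$ therefore holds up to $o_P(1)$, and this gives \eqref{Discard}.

Next let $Q=(C_w-(1+\eta)I)_+$. Then $\partial J/\partial w_t=(\zb_t^\top Q\zb_t-R)/n$, which is nonpositive at the minimum whenever $w_t>0$. For $a$ as in the statement $Q\geq\eta aa^\top$, so $(a^\top\zb_t)^2\leq R/\eta$ whenever $w_t>0$. Therefore
$$
a^\top C_wa\leq\frac1n\sum\psi(a^\top\zb_t),\qquad\psi(v)=\min\{v^2,R/\eta\}.
$$
For a fixed unit vector $a$ in the range of $P$, the conditional mean of the right side is at most $a^\top\Sigma a$ in case (U). In case (I) it is at most $a^\top\Sigma a+K^2\|\hat\Sigma_x-I\|$.

Let $\Psi$ be the supremum, over such $a$, of the right side minus its conditional mean. The function $\psi$ has Lipschitz constant $2\sqrt{R/\eta}$. With independent signs $\epsilon_t$, the symmetrization and contraction inequalities \cite{BLM} give
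$$
\E[\Psi\,|\,\mathcal F_b]\leq4\sqrt{\frac R\eta}\;\E\Big[\Big\|\frac1n\sum\epsilon_t\zb_t\Big\|\,\Big|\,\mathcal F_b\Big].
$$
The last expectation is at most $((d+O_P(1))/n)^{1/2}$. The conditional variance of $\Psi$ is at most $R^2/(\eta^2n)$. This proves \eqref{Certify}.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:Main}}\label{App:Main}
{\em Choice of the constants.} Put
$$
\tau=\frac\eta{10\bar\theta^2},\qquad c_1=\frac\eta{4\bar qK},\qquad c_2=\frac{c_1\eta}{8\bar\theta}.
$$
Choose $\ell$ and then $\omega_0$ so that
\begin{gather}
c_1\big(1+\eta/(8\bar\theta^2)\big)^\ell>K,\label{Ell}\\
K\omega_0\big(2K+\sqrt{\ell/\eta}\big)=c_2/2 .\label{Omega0}
\end{gather}
Choose $L$ with $\chi(L)\leq\omega_0^2/4$, and put $\delta=\omega_0^2/(4L^2)$ and $R=32\bar qK^4/(\eta^2\delta)$.

Given $\varepsilon$, let $k$ be the least integer with $\varepsilon(1+2\eta)^k\geq1$, and let $B=\lceil(k+\ell)/\tau\rceil$. Since $B=O(\log(1/\varepsilon))$, we have $\kappa\to0$ as $\varepsilon\to0$. Fix $\varepsilon\leq\tau$ so small that
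$$
6\kappa/\eta\leq\delta/2,\qquad4\sqrt{R\kappa/\eta}\leq\eta/2 .
$$

Statement (A) now follows from \eqref{Certify}. By \eqref{Discard}, the quantity $\omega$ of Lemma \ref{Lem:Step} satisfies $\omega^2\leq L^2\delta+\chi(L)+o_P(1)$. Hence $\omega\leq\omega_0$ for all pairs $(S,b)$, with probability tending to one.

It remains to prove (B). Assume $\theta^2\geq1+3\eta$ and put
$$
\beta_-=\sqrt{\theta^2-\eta},\quad\beta_+=\sqrt{\theta^2-\eta/2},\quad\beta=\frac{\beta_-+\beta_+}2 .
$$
Then $\beta_+-\beta=\beta-\beta_-\geq\eta/(8\bar\theta)$. For $S$ of level $j$ let $p_j=n|S|/T$, so that $1-2\tau-o(1)\leq p_j\leq1$. By Lemma \ref{Lem:Prelim}(c), for large $T$,
\begin{equation}\label{Growth}
p_j\vartheta\geq\beta_+\geq\sqrt{1+2\eta}\,.
\end{equation}

Let $e$ be a unit vector with $Me=\vartheta e$, and let $h=\Omega e/\|\Omega e\|$. Since $\Omega$ and $F^\top F$ are symmetric, $h^\top M=\vartheta h^\top$. From $\|\Omega e\|^2\leq\|\Omega\|\,e^\top\Omega e$ and $1\leq\vartheta\leq\bar\theta\|\Omega e\|$ we get $h^\top e\geq1/K$.

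{\em A good seed.} Let $D^0$ be a majorant with least sum for the seed block. Define $c\in\Rbb^d$ by $c_t=e^\top\xb(t)/\sqrt{dD_t^0}$. This vector is used only in the proof. Put
$$
a^S=A^Sc,\qquad g^S=F^\top a^S .
$$
Each $a^S$ lies in $\mathcal Y$, and is $\mathcal F_b$-measurable for $b\notin S$. At level zero, \eqref{Bessel} gives $\E\|a^S\|^2\leq1$. The proof of Lemma \ref{Lem:Step}, applied to the seed block with $w_t=1$ and $v_t=e^\top\xb(t)$, gives $g^S=\sqrt\varepsilon\,Me+o_P(1)$. At higher levels, \eqref{Rec} and \eqref{Bessel} give
\begin{equation}\label{Norm}
\|a^S\|^2\leq\frac1{|S|}\sum_{b\in S}\frac1n\sum_{t\in I_b}w_t^S\big(\yb(t)^\top a^{S\setminus b}\big)^2 .
\end{equation}
Let $\nu_j^2$ be the average of $\|a^S\|^2$, and $m_j$ the average of $h^\top g^S$, over the sets of level $j$. Note that if $S$ is uniform at level $j+1$ and $b$ is uniform in $S$, then $S\setminus b$ is uniform at level $j$.

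{\em The first $k$ levels.} Here $\omega=0$. Let $\gamma_0=\sqrt\varepsilon\,\vartheta$ and $\gamma_j=p_j\vartheta\gamma_{j-1}$. By induction, \eqref{Norm} and Lemma \ref{Lem:Step} show that at level $j\leq k$
$$
\|a^S\|=O_P(1),\qquad g^S=\gamma_je+o_P(1).
$$
By \eqref{Growth} and the choice of $k$,
$$
\gamma_k\geq1,\qquad\sum_{j<k}\gamma_j^2\leq\frac{\gamma_k^2}{2\eta}.
$$

Let $\mathcal E^S$ be the event that $\|g^{S'}\|\leq2\gamma_{j'}$ for every $j'$ and every $S'\subset S$ of level $j'$, including $S$ itself. Its probability tends to one. It is contained in $\mathcal E^{S\setminus b}$, which belongs to $\mathcal F_b$. Let $U_j$ be the largest value of $\E[\|a^S\|^2;\mathcal E^S]$ at level $j$. In \eqref{Norm} write
$$
\yb(t)^\top a^{S\setminus b}=\xb(t)^\top g^{S\setminus b}+\yt(t)^\top a^{S\setminus b}.
$$
The product of these two terms has zero conditional mean given $\mathcal F_b$. Hence $U_{j+1}\leq U_j+4q\gamma_j^2$, and so $U_k\leq3q\gamma_k^2/\eta$.

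By Markov's inequality, $\nu_k\leq2q\gamma_k/\eta$ with probability at least $1-\eta-o(1)$. Also $m_k\geq\gamma_k/(2K)$ with probability tending to one. Thus, with probability at least $1-\eta-o(1)$,
\begin{equation}\label{Start}
m_k\geq c_1\nu_k>0 .
\end{equation}
The constant $c_1$ does not depend on $\varepsilon$. This is the purpose of the first $k$ levels.

{\em The last $\ell$ levels.} Apply Lemma \ref{Lem:Step} to each nonzero $a^{S\setminus b}$ after normalization, and set $Z=0$ if $a^{S\setminus b}=0$. With probability at least $1-\eta$, the average of $Z^2$ over the pairs $(S,b)$ is at most $\ell/\eta$ at each of these $\ell$ levels. Average \eqref{Step} over the pairs, and use the Cauchy--Schwarz inequality and \eqref{Omega0}. With probability at least $1-\eta-o(1)$ this gives
\begin{equation}\label{Signal}
m_{j+1}\geq p_{j+1}\vartheta\,m_j-c_2\nu_j,\qquad k\leq j<k+\ell .
\end{equation}

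Suppose that \eqref{Start}, \eqref{Signal} and $\|P_{\mathcal Y}F\|\leq K$ hold, and that $\Lambda<\beta_-^2$. The inner average in \eqref{Norm} is at most $\Lambda\|a^{S\setminus b}\|^2$. Therefore
$$
\nu_{k+i}\leq\beta_-^i\nu_k\leq\beta^i\nu_k,\qquad0\leq i\leq\ell .
$$
Since $c_2\leq c_1(\beta_+-\beta)$, induction using \eqref{Growth}, \eqref{Start} and \eqref{Signal} gives $m_{k+i}\geq c_1\beta^i\nu_k$. On the other hand,
$$
m_{k+\ell}\leq K\nu_{k+\ell}\leq K\beta_-^\ell\nu_k .
$$
As $\beta/\beta_-\geq1+\eta/(8\bar\theta^2)$, this contradicts \eqref{Ell}. Hence $\Lambda\geq\theta^2-\eta$ with probability at least $1-2\eta-o(1)$. This proves (B) and the theorem. \hfill$\Box$

\subsection{Proof of Lemma \ref{Lem:Gauss}}\label{App:Gauss}
Write $Y=fx^\top+G$, with $x\in\Rbb^T$ and $G$ standard Gaussian. The posterior density of $f$ on the sphere is proportional to $\exp\{f^\top YY^\top f/(2+2\lambda)\}$. In an eigenbasis of $YY^\top$, the matrix $\E[ff^\top|Y]$ is diagonal by sign symmetry. Exchanging two coordinates shows that its entries are ordered like the eigenvalues. Let $s_1,u_1,v_1$ be the first singular value and vectors of $Y$. Then
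$$
\E(f^\top a)^2\leq m:=\E(f^\top u_1)^2 .
$$
Since $\err(a)=1/(1+(f^\top a)^2)$, Jensen's inequality gives $\E\err(a)\geq1/(1+m)$.

Clearly $m\leq\lambda$. Let $\Upsilon$ be the squared norm of the part of $\yb(1)$ orthogonal to $f$. Then $s_1^2\geq\Upsilon$, so
\begin{equation}\label{Dom}
(f^\top u_1)^2=(f^\top Yv_1)^2/s_1^2\leq\|Y^\top f\|^2/\Upsilon .
\end{equation}
The numerator is $\lambda(\lambda+1)$ times a chi-square variable with $T$ degrees of freedom. The denominator is an independent chi-square variable with $N-1$ degrees of freedom. This gives the second bound on $m$.

Now let $N/T\to\infty$ and $\theta_2\to\theta_0>1$. In operator norm,
$$
\frac{Y^\top Y-NI}{\sqrt{NT}}=\theta_0\frac{xx^\top}{\|x\|^2}+W+o_P(1),
$$
where $W=(G^\top G-NI)/\sqrt{NT}$ is orthogonally invariant and independent of $x$. Its spectral distribution tends to the semicircle law on $[-2,2]$ \cite{BY}, and $\|W\|\leq2+o_P(1)$ \cite{DS}.

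For such a matrix, \cite{BGN} shows the following. After a rank one perturbation of size $\theta_0>1$, the first eigenvalue tends to $\theta_0+\theta_0^{-1}$ and the second to $2$. The squared cosine between the first eigenvector and the perturbing vector tends to $1-\theta_0^{-2}$. Because of the spectral gap, the $o_P(1)$ term does not change these limits.

We have $s_1^2/N\to1$ and $f^\top Yv_1=\lambda x^\top v_1+o_P(\sqrt N)$. Hence $(f^\top u_1)^2\to\theta_0^2-1$ in probability. The right side of \eqref{Dom} has bounded second moment, so $m\to\theta_0^2-1$.

Finally, $m$ is the optimal value of $\E(f^\top a)^2$, so it cannot decrease when snapshots are added. If $\theta_0\leq1$, add snapshots until the strength is just above one; this gives $m\to0$. (Along any subsequence on which $\lambda$ is bounded, the second bound on $m$ already tends to zero.) \hfill$\Box$

\begin{thebibliography}{99}
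\bibitem{AFW} E. Abbe, J. Fan and K. Wang. An $\ell_p$ theory of PCA and spectral clustering. {\em Ann. Statist.}, 50, 2022.
\bibitem{AYZ} N. Alon, R. Yuster and U. Zwick. Color-coding. {\em J. ACM}, 42, 1995.
\bibitem{BaiNg02} J. Bai and S. Ng. Determining the number of factors in approximate factor models. {\em Econometrica}, 70, 2002.
\bibitem{BaiNg23} J. Bai and S. Ng. Approximate factor models with weaker loadings. {\em J. Econometrics}, 235, 2023.
\bibitem{BY} Z. D. Bai and Y. Q. Yin. Convergence to the semicircle law. {\em Ann. Probab.}, 16, 1988.
\bibitem{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. {\em Ann. Probab.}, 33, 2005.
\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. {\em SIAM J. Comput.}, 41, 2012.
\bibitem{BGN} F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. {\em Adv. Math.}, 227, 2011.
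\bibitem{BP} G. Bottegal and G. Picci. Modeling complex systems by Generalized Factor Analysis. {\em IEEE Trans. Automat. Control}, 60, 2015.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. {\em Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CLCPC} C. Cai, G. Li, Y. Chi, H. V. Poor and Y. Chen. Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. {\em Ann. Statist.}, 49, 2021.
\bibitem{CYC} Z. Cen, H. Yan and H. Cho. Divide-and-conquer is tail- and anomaly-robust: factor model estimation without moment constraints. arXiv:2611.10358, 2026.
\bibitem{CR} G. Chamberlain and M. Rothschild. Arbitrage, factor structure, and mean-variance analysis on large asset markets. {\em Econometrica}, 51, 1983.
\bibitem{CSV} M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. In {\em Proc. STOC}, 2017.
\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In {\em Handbook of the Geometry of Banach Spaces}, vol. 1. North-Holland, 2001.
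\bibitem{DKK} I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra and A. Stewart. Being robust (in high dimensions) can be practical. In {\em Proc. ICML}, 2017.
\bibitem{DHS} J. Ding, S. B. Hopkins and D. Steurer. Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. In {\em Proc. NeurIPS}, 2020.
\bibitem{FLW} J. Fan, H. Liu and W. Wang. Large covariance estimation through elliptical factor models. {\em Ann. Statist.}, 46, 2018.
\bibitem{Feldman} M. J. Feldman. Spiked singular values and vectors under extreme aspect ratios. {\em J. Multivariate Anal.}, 196, 2023.
\bibitem{FL} M. Forni and M. Lippi. The generalized dynamic factor model: representation theory. {\em Econometric Theory}, 17, 2001.
\bibitem{MW} A. Montanari and Y. Wu. Fundamental limits of low-rank matrix estimation with diverging aspect ratios. {\em Ann. Statist.}, 52, 2024.
\bibitem{Onatski} A. Onatski. Asymptotics of the principal components estimator of large factor models with weakly influential factors. {\em J. Econometrics}, 168, 2012.
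\bibitem{OMH} A. Onatski, M. J. Moreira and M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. {\em Ann. Statist.}, 41, 2013.
\bibitem{Paul} D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. {\em Statist. Sinica}, 17, 2007.
\bibitem{PWBM} A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. {\em Ann. Statist.}, 46, 2018.
\bibitem{SV} N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. {\em Ann. Probab.}, 41, 2013.
\end{thebibliography}

\end{document}
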